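# The Communication Complexity of Sparse and Low-Rank Federated Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Composite Optimization (FCO), a regularizer is used to make the learned model sparse or low-rank. We ask whether this structure also makes the model cheaper to learn, and we determine the cost up to logarithmic factors. We propose *Federated Dual Cutting* (FedDualCut), in which each client uploads one dual vector and a few scalars per round. If the optimum in $\mathbb R^d$ is $s$-sparse, FedDualCut finds an accurate $s$-sparse solution in $\tilde O(s)$ rounds. The losses may be non-smooth and arbitrarily heterogeneous. The dimension, condition number, accuracy and number of clients enter only through logarithms. Conversely, every randomized protocol needs $\tilde\Omega(sd)$ bits from some client, already at polynomial conditioning and accuracy. Hence $\tilde\Theta(s)$ rounds of model-sized messages are necessary and sufficient. For rank-$r$ matrices of size $d_1\times d_2$, the answer is $\tilde\Theta(r(d_1+d_2))$. These results concern communication only; local computation is unrestricted.

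## 1 Introduction

In Federated Learning (McMahan et al., 2017), $M$ clients train one model while keeping their own data, and communication is the scarce resource. Yuan, Zaheer and Reddi (2021) extended the setting to regularized objectives,
$$
\min_{w\in\mathbb R^d}\ \Phi(w):=\frac1M\sum_{m=1}^M F_m(w)+\psi(w). \tag{FCO}
$$
Their motivation was to recover models with few degrees of freedom, such as sparse classifiers for fMRI scans. They observed that averaging client models destroys this structure, called the effect the "curse of primal averaging," and proposed FedDualAvg, which averages dual states instead.

However, the general guarantees for (FCO) do not count the degrees of freedom of the solution. The round bounds of FedDualAvg are polynomial in $1/\varepsilon$ and in the heterogeneity. Accelerated methods pay the square root of the condition number. Cutting-plane methods avoid both costs but take $\tilde O(d)$ rounds, even if the optimum has a single non-zero entry. This raises a basic question: *how much communication does (FCO) require when its solution is simple?*

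We show that the number of rounds is, up to logarithms, the number of degrees of freedom of the solution.

**Contributions.**

- We propose FedDualCut (Section 3). For any prior over candidate models, its number of rounds is essentially the description length of the optimum under that prior (Theorem 1). It never averages primal points, so its output is one of the candidates.
- We prove a nearly matching lower bound for sparse and low-rank models (Theorem 2). It holds for arbitrary randomized protocols, with no span or oracle restriction.
- We show that some identifiability condition on the optimum is necessary. Without one, producing a *sparse* near-optimal model takes $\Omega(\binom ds)$ bits (Proposition 4). In that regime no algorithm escapes the curse of primal averaging cheaply.

FedDualCut performs exhaustive local searches that take exponential time. It identifies the communication cost of (FCO) and is not proposed as a practical method.

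**Notations.** The norm $\|\cdot\|$ is Euclidean or Frobenius, and $x_+=\max\{x,0\}$. We write $w^\star$ for the minimizer and $\Phi^\star=\Phi(w^\star)$. The symbols $O,\Omega,\lesssim$ hide absolute constants, and a tilde also hides logarithmic factors.

### 1.1 Additional Related Work

**Federated composite and sparse learning.** Later analyses of (FCO) include Bao et al. (2022) and Huang et al. (2026). Sparse estimators can be computed in few rounds under statistical assumptions such as restricted eigenvalue conditions (Lee et al., 2017; Wang et al., 2017). Grishchenko et al. (2021) shorten the messages once the support has been identified. We assume neither a statistical model nor good conditioning.

**Communication complexity of optimization.** Arjevani and Shamir (2015) bound the rounds of span-type algorithms. Cutting planes give $\tilde O(d^2)$ bits per client (Tsitsiklis and Luo, 1987; Ghadiri et al., 2024), and Tsitsiklis and Luo also proved a lower bound nearly linear in $d$. Vempala et al. (2020) proved a quadratic lower bound for exact linear systems, without control of the conditioning. Embedding a hard $s$-dimensional problem can give at most $\tilde O(s^2)$ bits, so a bound of order $sd$ needs a different construction.

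**Convex set disjointness.** The closest precursor of our algorithm is due to Braverman, Kol, Moran and Saxena (2019), following Kane et al. (2019). Two players hold subsets of an $N$-point domain, promised either to share a point or to have disjoint convex hulls. Repeated halving decides which case holds with $O(d\log d\log N)$ bits. Braverman et al. also prove an $\Omega(d\log(N/d))$ bound for convex set disjointness on a specially constructed domain. We borrow the idea of eliminating candidates with locally computed halfspaces. We must additionally handle sums of functions, find a solution, and avoid a factor $M$ in the number of rounds.

**Techniques.** Our level variable is in the spirit of level methods (Lemaréchal et al., 1995). Randomized proposals that keep parties from duplicating one another appear in Dobzinski et al. (2014). Our lower bound uses direct-sum arguments for information (Bar-Yossef et al., 2004; Barak et al., 2013) and a lookup table in the spirit of cheat sheets (Anshu et al., 2016).

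## 2 Preliminaries

### 2.1 Problem Class and Communication Model

We normalize the radius and the Lipschitz constants to one.

**Assumption 1.**

(a) Each $F_m:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz. The function $\psi$ is convex and $1$-Lipschitz on $\operatorname{dom}\psi$, a non-empty closed convex subset of the unit ball.

(b) For some $\mu\in(0,1]$ and all $w$, we have $\Phi(w)\ge\Phi^\star+\frac\mu2\|w-w^\star\|^2$.

Part (b) follows from strong convexity. Our upper bounds depend on $\mu$ only through $\log(1/\mu)$.

Only client $m$ knows $F_m$, while $\psi$ and all parameters are public. In each round every client uploads a bit string, and the server relays all uploads to all clients. We count uploaded bits, as in the standard blackboard model. Randomness and local computation are free. At the end the server outputs $\hat w$, which is *$\varepsilon$-optimal* if $\Phi(\hat w)\le\Phi^\star+\varepsilon$.

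### 2.2 Structured Model Classes

We consider two classes $\mathcal W$, each with a parameter $k$ that counts degrees of freedom.

- **Sparse vectors:** at most $s$ non-zero entries, with $k=s$.
- **Low-rank matrices:** size $d_1\times d_2$ and rank at most $r\le d_2\le d_1$, with $d=d_1d_2$ and $k=rd_1$.

We use two properties of these classes. First, $\mathcal W\cap\operatorname{dom}\psi$ has an $\eta$-net of size $(d/\eta)^{O(k)}$ for $\eta\le1/2$; for matrices see Candès and Plan (2011, Lemma 3.1). Second, $\mathcal W$ contains $\lfloor d/k\rfloor$ mutually orthogonal $k$-dimensional subspaces, given by disjoint groups of coordinates or columns.

## 3 Proposed Algorithm for Structured FCO

### 3.1 Limitation of Gradient Queries

A few gradient queries per round cannot exploit sparsity. Let $\psi$ be the indicator of the simplex, and give every client the loss $\max_{j\ne i}w_j$ for a uniformly random index $i$. Then $w^\star=e_i$ and
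$$\Phi(w)\ge(1-w_i)/d\ge\|w-e_i\|^2/(2d).$$
Let the oracle return the value and the first maximizing coordinate. It answers exactly as it would for $\max_jw_j$, unless the first maximizer of that function is $i$. For $\varepsilon<1/(2d)$, success requires $\hat w_i>1/2$. A method that makes $T$ queries in total therefore succeeds with probability at most $(T+1)/d$.

### 3.2 Federated Dual Cutting (FedDualCut)

We instead let each client choose, among all affine minorants of its loss, one that is useful against many candidates at once.

Fix a finite set $P\subset\operatorname{dom}\psi$, a prior $\pi$ on $P$, and a precision $\eta$. Each client shifts its loss so that $F_m(0)=0$. Let $\mathcal L_m$ be the finite set of functions $\ell(w)=\langle a,w\rangle+b$ that lie below $F_m$ on the unit ball and satisfy
$$a\in(\eta/\sqrt d)\mathbb Z^d,\quad \|a\|\le1,\quad b\in\eta\mathbb Z,\quad |b|\le4 .$$

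The public state consists of minorants $\hat F_m\le F_m$ and a level $\theta$. It defines a lower model, a gap and a total weight:
$$
\hat\Phi=\psi+\frac1M\sum_m\hat F_m,\qquad g(p)=(\theta-\hat\Phi(p))_+,\qquad W=\mathbb E_\pi\, g .
$$
A cut $\ell\in\mathcal L_m$ would close the following fraction of the gap at $p$:
$$
x_m^\ell(p)=\min\Big\{1,\frac{(\ell(p)-\hat F_m(p))_+}{M g(p)}\Big\},
$$
with $x_m^\ell(p)=0$ if $g(p)=0$. For a distribution $q$ on $\mathcal L_m$, put $x_m^q=\mathbb E_{\ell\sim q}\,x_m^\ell$. The *score* of client $m$ is
$$
\Psi_m=\max_q\ \mathbb E_\pi\big[g\,(x_m^q)^{1-\alpha}\big],\qquad \alpha=\frac1{\log_2(4M)} . \tag{1}
$$
With $\alpha=0$, all clients might attack the same small set of candidates. The concave power makes each client spread its cuts.

> **Algorithm 1.** FedDualCut$(P,\pi,\eta,R)$
>
> Initialize $\hat F_m\equiv-1$ and $\theta=\min\psi+2$. Repeat for $R$ rounds, stopping early if $W=0$:
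>
> 1. The server draws ten independent test points from the distribution $\pi g/W$.
> 2. Each client reports $F_m$ at the test points to accuracy $\eta$.
> 3. Each client finds a maximizer $q_m$ of (1) and independently draws $\ell_m\sim q_m$. It uploads $\ell_m$ and $v_m$, where $v_m$ is $\Psi_m/W$ rounded up to a multiple of $1/(100M)$.
> 4. If $\sum_m v_m\le1/50$, the round *stalls*, and the server lowers $\theta$ until $W$ is halved.
> 5. All parties set $\hat F_m\leftarrow\max\{\hat F_m,\ell_m\}$.
>
> Return the test point with the smallest reported objective.

## 4 Theoretical Results

### 4.1 FedDualCut: Rounds Are Bounded by Description Length

**Theorem 1.** *Let Assumption 1 hold and let $\varepsilon\in(0,1]$. Set*
$$\eta=\frac{\mu\varepsilon^2}{768\,d},\qquad H=\log\frac1{\pi\{p:\|p-w^\star\|\le\eta\}} .$$
*There is an absolute constant $C$ such that, if*
$$R\ge C\log(2M)\Big(H+\log\frac M\eta\Big),$$
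*then FedDualCut returns an $\varepsilon$-optimal point of $P$ with probability at least $0.9$. Each client uploads $O(d\log(1/\eta)+\log M)$ bits per round.*

If $w^\star\in\mathcal W$, take $\pi$ uniform on an $\eta$-net of $\mathcal W\cap\operatorname{dom}\psi$. Then $H\lesssim k\log(1/\eta)$, and the output lies in $\mathcal W$.

**Remark.** The sparsity need not be known. Mixing the priors for $s=1,\dots,d$ adds only $\log d$ to $H$. It also suffices for $w^\star$ to be within $\eta/2$ of $\mathcal W\cap\operatorname{dom}\psi$, if one uses an $\eta/2$-net.

### 4.2 A Matching Lower Bound for All Protocols

**Theorem 2.** *Let $d$ be sufficiently large, $M\ge2$, and $\mu,\varepsilon\le d^{-104}/M$. Let $\mathcal W\subset\mathbb R^d$ contain $J$ mutually orthogonal subspaces of dimension $k$. Suppose a protocol returns an $\varepsilon$-optimal point with probability at least $2/3$ whenever Assumption 1 holds and $w^\star\in\mathcal W$. Then, in the worst case, some client uploads*
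$$\Omega\big(Jk^2/\log^9 d\big)$$
*bits. The output need not lie in $\mathcal W$, and the number of rounds is unrestricted.*

We have not optimized the exponents. Taking $J=\lfloor d/k\rfloor$ gives our main result.

**Corollary 3.** *Let $\mathcal W$ be either class of Section 2.2. Let $M$, $1/\mu$ and $1/\varepsilon$ be polynomial in $d$ and satisfy the conditions of Theorem 2. Then the optimal upload per client is $\tilde\Theta(kd)$ bits. With uploads of $\tilde\Theta(d)$ bits per round, the optimal number of rounds is $\tilde\Theta(k)$.*

**Remark.** The hard losses are non-smooth, and the hard regularizer is strongly convex. Replacing the losses by Moreau envelopes makes them $\mathrm{poly}(d)$-smooth, while changing the objective and the minimizer by less than any prescribed inverse polynomial. Corollary 3 therefore also holds for smooth losses whose optimum is that close to $\mathcal W$.

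The growth condition cannot simply be dropped.

**Proposition 4.** *Assume only Assumption 1(a) and the existence of an $s$-sparse minimizer. For $M=2$ and $\varepsilon<1/(2s\sqrt d)$, returning an $s$-sparse $\varepsilon$-optimal point with probability $2/3$ requires $\Omega(\binom ds)-O(1)$ bits.*

### 4.3 Proof Sketch and Discussions

For Theorem 1, every round that does not stall shrinks the total score by a factor $1-\Omega(\alpha)$ in expectation. A stall halves $W$. It can push the level close to $\Phi^\star$ only if a quarter of the weight is already near $w^\star$, in which case a test point finds the solution.

Theorem 2 has three steps.

**Step 1: Hiding the Support.** Each of $J$ blocks encodes a linear system $(U-V)X=B$, with the unitary matrices $U$ and $V$ held by different clients. A block belongs to the support of $w^\star$ exactly when its solution $X$ falls in a cell marked in a private random table.

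**Step 2: Most Blocks Must Be Examined Cheaply.** The table is too large to send. To rule out a block, the protocol must therefore confine its solution to a short list of cells with constant probability. For some block it does so while revealing only an $O(1/J)$ share of its total information.

**Step 3: Locating a Solution Is Expensive.** The map $X\mapsto B$ has Jacobian $|\det(U-V)|^{2\beta}$, where $\beta$ is the number of right-hand sides. A cheap protocol would thus approximate this weight by a short mixture of product measures. The weight forces distant coefficients of $\det(I-zU^*V)$ to be strongly correlated, whereas short mixtures of products leave them almost orthogonal.

## 5 Conclusion

Sparsity and low rank reduce the communication needed for (FCO) to about one model-sized message per degree of freedom, and this is optimal up to logarithms. It remains open whether polynomial-time clients can attain this bound, and whether the server can avoid relaying all $M$ uploads.

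---

# Appendices

Appendix A collects background. Appendices B, C and D prove Theorem 1, Theorem 2 and Proposition 4, respectively.

## A Theoretical Background and Technicalities

Let $U$ be Haar distributed on the unitary group $\mathrm U(n)$, with eigenvalues $z_1,\dots,z_n$. Let $dz$ be the uniform probability measure on the unit circle. For a weight $\omega\ge0$, put $D_n(\omega)=\mathbb E\prod_i\omega(z_i)$. Let $\Lambda^sU$ be the matrix of $s\times s$ minors of $U$. We use four classical facts.

**(F1) Weyl and Heine.** The eigenvalues have density $\frac1{n!}\prod_{i<j}|z_i-z_j|^2$. The number $D_n(\omega)$ is the determinant of the Gram matrix of $1,z,\dots,z^{n-1}$ in $L^2(\omega\,dz)$. The density formula gives
$$
\mathbb E\Big[\prod_i\omega(z_i)\int\omega(z)\prod_i|z-z_i|^2\,dz\Big]=(n+1)D_{n+1}(\omega). \tag{2}
$$

**(F2) Keating and Snaith (2000).** For integers $b\ge0$,
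$$\mathbb E|\det(I-U)|^{2b}=\prod_{j=0}^{n-1}\frac{j!\,(j+2b)!}{((j+b)!)^2}.$$

**(F3) Schur orthogonality.** The entries of $\Lambda^sU$ are orthogonal in $L^2$, each with second moment $1/\binom ns$.

**(F4) Concentration** (see Meckes and Meckes, 2013). There is an absolute $c>0$ such that every set $G\subset\mathrm U(n)$ of measure at least $1/2$ satisfies $\Pr[\operatorname{dist}(U,G)>r]\le2e^{-cnr^2}$ in Frobenius distance.

**Lemma A.1.** *Let $\beta\ge1$ be an integer with $\beta^2\le n$. Put $\omega_\rho(z)=(|1-z|^2+\rho)^\beta$ and $D_N=D_N(\omega_0)$. Then:*

*(a) $D_n\ge1$ and $D_{n+1}\le eD_n$.*

*(b) $\mathbb E|\det(I-U)|^{2\beta-2}\le(2\beta/n)^{2\beta-1}D_n$.*

*(c) $D_N(\omega_\rho)\le e^{4n^2\rho\beta N}D_N$ for $N\le n+1$.*

*Proof.* (a) Every factor in (F2) is at least one, and
$$D_{n+1}/D_n=\prod_{i=1}^\beta\frac{n+\beta+i}{n+i}\le e^{\beta^2/n}.$$

(b) By (F2), the ratio of the moments of orders $2\beta$ and $2\beta-2$ is
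$$
\prod_{j=0}^{n-1}\frac{(j+2\beta)(j+2\beta-1)}{(j+\beta)^2}=\prod_{i=\beta}^{2\beta-1}\frac{n+i}{i}\prod_{i=\beta}^{2\beta-2}\frac{n+i}i\ge\Big(\frac n{2\beta}\Big)^{2\beta-1}.
$$

(c) The coefficients of a polynomial $q$ are partial sums of those of $(1-z)q$. Hence $\int|q|^2\le4n^2\int|(1-z)q|^2$ when $\deg q<2n$. Expanding $\omega_\rho$ binomially gives
$$\int|p|^2\omega_\rho\le(1+4n^2\rho)^\beta\int|p|^2\omega_0\qquad\text{for }\deg p\le n.$$
Now compare the Gram determinants in (F1). ∎

## B Proof of Theorem 1: Convergence of FedDualCut

### B.1 Main Theorem and Lemmas

Put $\Psi=\sum_m\Psi_m$, $\theta^\star=\Phi^\star+3\eta$ and $\delta=\varepsilon/4$, so that $\eta=\mu\delta^2/(48d)$. Call $p$ *far* if $\|p-w^\star\|\ge\delta$, and *near* otherwise. Unprimed quantities refer to the start of a round, and primed ones to its end.

**Lemma B.1 (Progress).** *Always $\Psi'\le\Psi$. If the round does not stall, then $\Psi\ge W/100$ and $\mathbb E\Psi'\le(1-c\alpha)\Psi$, conditionally on the current state, for an absolute $c>0$.*

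**Lemma B.2 (Stalling).** *If the round stalls and $\theta\ge\theta^\star$, then $\mathbb E_\pi[(\theta^\star-\hat\Phi)_+\mathbf 1_{\rm far}]\le W/4$.*

*Proof of Theorem 1.* Initially $\theta\ge\Phi^\star+1\ge\theta^\star$, $W\le3$ and $\Psi\le3M$. Let $T$ be the first round that ends with $\theta<\theta^\star$.

Every $p$ within $\eta$ of $w^\star$ satisfies $\hat\Phi(p)\le\Phi(p)\le\Phi^\star+2\eta$. Thus $W\ge\eta e^{-H}$ at the start of each round up to $T$. Since $W$ never increases and each stall halves it, at most $1+\log_2(3e^H/\eta)$ of these rounds stall.

Let $N_t$ count the non-stalling rounds before round $t$. By Lemma B.1, $\Psi\,(1-c\alpha)^{-N_t}$ is a non-negative supermartingale. With probability at least $0.99$ it never exceeds $300M$. Every non-stalling round up to $T$ starts with $\Psi\ge\eta e^{-H}/100$, so on this event there are $O(\alpha^{-1}(H+\log(M/\eta)))$ such rounds. Hence $T\le R$.

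Round $T$ stalls, and its new level satisfies $\theta'<\theta^\star\le\theta$. Therefore
$$\mathbb E_\pi(\theta^\star-\hat\Phi)_+\ge\mathbb E_\pi(\theta'-\hat\Phi)_+=W/2.$$
By Lemma B.2 and $g\ge(\theta^\star-\hat\Phi)_+$, the near points have mass at least $1/4$ under $\pi g/W$.

Whether a round is round $T$ does not depend on its test points. So one of them is near with probability at least $1-(3/4)^{10}>0.94$. The output then has objective at most $\Phi^\star+2\delta+2\eta\le\Phi^\star+\varepsilon$. The bit count follows from the size of the grid defining $\mathcal L_m$. ∎

### B.2 Deferred Proof of Lemma B.1

Write $y_m=x_m^{q_m}$. Optimality of $q_m$ in (1) implies, for every $q$,
$$\mathbb E_\pi[g\,x_m^q\,y_m^{-\alpha}]\le\Psi_m.$$
Points with $y_m=0$ may be omitted. Indeed, if $\pi g>0$ at such a point, then $x^q_m=0$ there, since $t^{1-\alpha}$ has infinite slope at zero.

The quantity $gx_m^\ell=\min\{g,(\ell-\hat F_m)_+/M\}$ never increases. By Hölder's inequality and the weighted AM–GM inequality,
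$$
\Psi_m'\le\max_q\mathbb E_\pi\big[(gx_m^qy_m^{-\alpha})^{1-\alpha}(g'y_m^{1-\alpha})^\alpha\big]\le(1-\alpha)\Psi_m+\alpha\,\mathbb E_\pi[g'y_m^{1-\alpha}]. \tag{3}
$$
Since $g'\le g$, this gives $\Psi'\le\Psi$.

Put $Y=\sum_my_m$ and $S=\sum_my_m^{1-\alpha}$, so that $\Psi=\mathbb E_\pi[gS]$. Pointwise,
$$g'\le g\Big(1-\sum_mx_m^{\ell_m}\Big)_+\le g\prod_m(1-x_m^{\ell_m}).$$
The cuts are independent, so $\mathbb Eg'\le ge^{-Y}$. Summing (3) over $m$ gives
$$\mathbb E\Psi'\le\Psi-\alpha\,\mathbb E_\pi[gS(1-e^{-Y})].$$

If the round does not stall, then $\Psi/W\ge1/50-1/100$. The points with $S\ge1/200$ therefore contribute at least $\Psi/2$ to $\mathbb E_\pi[gS]$. Hölder's inequality gives $S\le M^\alpha Y^{1-\alpha}\le2Y^{1-\alpha}$. Since $\alpha\le1/2$, we have $Y\ge400^{-2}$ at these points, and the claim follows. ∎

### B.3 Deferred Proof of Lemma B.2

For $\sigma\in\{\pm1\}^d$, let $u=\frac{\mu\delta}{2d}\sigma$, and let $w_u$ minimize $\Phi-\langle u,\cdot\rangle$. There are $a_m\in\partial F_m(w_u)$ with $u-\frac1M\sum_ma_m\in\partial\psi(w_u)$.

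Take the tangent to $F_m$ at $w_u$ with slope $a_m$. Round its slope toward zero, subtract $\eta$ from its intercept, and round the intercept down. This gives a cut $\ell_m^\sigma\in\mathcal L_m$ within $3\eta$ of the tangent on the unit ball. By Assumption 1(b),
$$
\begin{aligned}
\psi(p)+\frac1M\sum_m\ell_m^\sigma(p)&\ge\Phi(w_u)+\langle u,p-w_u\rangle-3\eta\\
&\ge\Phi^\star+\langle u,p-w^\star\rangle-\frac{\|u\|^2}{2\mu}-3\eta .
\end{aligned}
$$
If $\langle\sigma,p-w^\star\rangle\ge\delta/2$, the right side is at least $\Phi^\star+\frac{\mu\delta^2}{8d}-3\eta=\theta^\star$. At such points,
$$
\sum_mgx_m^{\ell_m^\sigma}\ge\min\Big\{g,\frac1M\sum_m(\ell^\sigma_m-\hat F_m)_+\Big\}\ge(\theta^\star-\hat\Phi)_+ .
$$
The $\pi$-mean of the left side is at most $\Psi\le W/50$, because $x\le x^{1-\alpha}$ on $[0,1]$.

Now draw $\sigma$ uniformly. For far $p$, the bound $\mathbb E\langle\sigma,v\rangle^4\le3\|v\|^4$, the Paley–Zygmund inequality and symmetry give $\Pr[\langle\sigma,p-w^\star\rangle\ge\delta/2]\ge3/32$. Averaging over $\sigma$ bounds the far contribution by $\frac{32}{3}\cdot\frac W{50}<\frac W4$. ∎

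## C Proof of Theorem 2: The Communication Lower Bound

Clients $3,\dots,M$ receive the zero loss. Make all coins public, so that their messages can be simulated. Let $\mathsf C$ bound the total upload of clients 1 and 2, and let $\Pi$ be their transcript. By truncation we may assume that this bound holds on all inputs. We may also assume $\mathsf C\le d^2$.

Fix a large absolute constant $C_1$. Except for the last paragraph of Section C.1, we assume $k\ge C_1\log^9d$. Set
$$
\beta=\lceil15\log_2d\rceil,\quad n=\Big\lfloor\frac{k-1}{4\beta}\Big\rfloor,\quad\rho=d^{-5},\quad\gamma=d^{-20},\quad p_0=d^{-2}.
$$
Then $4n\beta\le d$, and the factor in Lemma A.1(c) is at most $1+2d^{-2}$.

### C.1 Hard Instance, Main Theorem and Lemmas

View $\mathbb C^{n\times\beta}$ as a real Euclidean space, and let $v$ be the volume of its unit ball. The shell
$$\mathcal S=\{X:1+\gamma\le\|X\|^2\le1+2\gamma\}$$
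has volume $|\mathcal S|\ge\gamma v$. Let $\mathcal D$ be the law of $(U,V,B)\in\mathrm U(n)^2\times\mathbb C^{n\times\beta}$ with density
$$
\frac{\mathbf 1\{(U-V)^{-1}B\in\mathcal S\}}{D_n|\mathcal S|} \tag{4}
$$
with respect to Haar $\otimes$ Haar $\otimes$ Lebesgue measure. The map $X\mapsto(U-V)X$ has Jacobian $|\det(U-V)|^{2\beta}$. Hence (4) is a probability density, and the marginal density of $(U,V)$ is $|\det(I-U^*V)|^{2\beta}/D_n$.

Partition $\mathbb C^{n\times\beta}$ into cubes of diameter $\rho$, using a public uniformly random shift. The cubes that meet $\mathcal S$ are called *cells*. There are $e^{O(n\beta\log d)}$ of them.

Independently for each block $j\le J$, draw $(U_j,V_j,B_j)\sim\mathcal D$ and a *table* that marks each cell independently with probability $p_0$. Let $X_j=(U_j-V_j)^{-1}B_j$, and let $\tau_j\in\{0,1\}$ be the mark of its cell. Let $\mathcal C_j$ be the closed ball of radius $2$ with the interiors of the marked cells removed.

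Inside the $j$-th subspace of $\mathcal W$, choose orthonormal coordinates $w_j=(t_j,X,Y)\in\mathbb R\times(\mathbb C^{n\times\beta})^2$. Define
$$
\begin{aligned}
q_j(t,X)&=\max_{y\in\mathcal C_j}\big(2\langle X,y\rangle-t\|y\|^2-t\big),\\
f_j(w_j)&=q_j(t_j,X)+d^3\|U_jX-Y-t_jB_j\|,\\
f_j'(w_j)&=d^3\|V_jX-Y\|.
\end{aligned}
$$
The function $q_j$ is convex, positively homogeneous, $7$-Lipschitz, and $4$-Lipschitz in $X$. It homogenizes the classical Asplund function, since
$$q_j(1,X)=\|X\|^2-\operatorname{dist}(X,\mathcal C_j)^2-1.$$

Set $F_1=d^{-4}\sum_jf_j$ and $F_2=d^{-4}\sum_jf'_j$. Let $\psi(w)=\|w\|^2/(2Md^4)$ on the set $\{\|w\|\le1,\ t_j\ge0\text{ for all }j\}$. Since $\|B_j\|\le3$, Assumption 1 holds.

**Lemma C.1 (The output reveals the marks).** *Let $\hat\tau_j=\mathbf 1\{\|\hat w_j\|\ge\gamma^2/28\}$. For every $j$ and both values of $\tau_j$, we have $\Pr[\hat\tau_j=\tau_j\mid\tau_j]\ge0.65$.*

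A *product cover of cost $\kappa$* is a function
$$K(U,V,B)=\int a_i(U)\,a_i'(V)\,d\nu_B(i).$$
Here $a_i,a_i'$ take values in $[0,1]$ and may depend on $B$, and each $\nu_B$ is a non-negative measure of mass at most $e^\kappa$. We require:

1. $K\le d^5$ everywhere.
2. $K=0$ unless $B=(U-V)X+E$ for some $\|X\|\le1+\rho$ and $\|E\|\le3\rho$.
3. $\mathbb E_{\mathcal D}\min\{1,K\}\ge1/5$.

In view of property 2, we take $\nu_B=0$ for $\|B\|>3$.

**Lemma C.2 (Protocols give covers).** *There is a product cover of cost $O(\mathsf C/J+n\beta\log d)$.*

**Lemma C.3 (Covers are expensive).** *Every product cover of cost $\kappa\ge0$ satisfies $\kappa+3n\beta\gtrsim n^2/\beta^6$.*

*Proof of Theorem 2.* For $C_1$ large, $n^2/\beta^6$ dominates $n\beta\log d$. Lemmas C.2 and C.3 then give $\mathsf C\gtrsim Jn^2/\beta^6\gtrsim Jk^2/\log^8d$.

If $k<C_1\log^9d$, it suffices to prove $\mathsf C\gtrsim Jk$. Deciding whether $x,y\in\{0,1\}^{Jk}$ intersect takes $\Omega(Jk)$ bits, even if they share at most one element (Razborov, 1992). In orthonormal bases of the $J$ subspaces, take
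$$F_1=-\frac1d\sum_ix_iw_i,\qquad F_2=\frac1d\sum_i\Big(\frac32-y_i\Big)w_i,$$
and $\psi=\|w\|^2/(2Md)$ on the non-negative part of the unit ball. The minimizer is $0$ if the inputs are disjoint and $e_i/2$ if they meet at $i$. An $\varepsilon$-optimal point distinguishes these cases. ∎

### C.2 Deferred Proof of Lemma C.1

Call block $j$ *regular* if $\sigma_{\min}(U_j-V_j)\ge\sqrt\rho$ and $X_j$ is at distance at least $2\sqrt\gamma$ from the boundary of its cell.

The singular values of $U-V$ are $|1-z_i|$, where $z_i$ are the eigenvalues of $U^*V$. The product $\prod_i(1+\rho/|1-z_i|^2)^\beta$ is always at least $1$, and it is at least $2$ if $\sigma_{\min}<\sqrt\rho$. Its mean under $\mathcal D$ is $D_n(\omega_\rho)/D_n\le1+2d^{-2}$. So the first condition fails with probability at most $2d^{-2}$. By the random shift, the second fails with probability at most $4d^{3/2}\sqrt\gamma/\rho\le d^{-2}$.

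The marks $\tau_j$ are independent of one another, of the matrices and of the shift. Given either value of $\tau_j$, with probability $1-O(1/d)$ all blocks are regular and $\tau_i=0$ for all $i\ne j$. It suffices to show that, on this event, $w^\star\in\mathcal W$ and every $\varepsilon$-optimal point gives $\hat\tau_j=\tau_j$.

Work with the rescaled objective $Md^4\Phi=\sum_i(f_i+f_i')+\frac12\|w\|^2$, for which the accuracy is at most $\gamma^5$. In a regular block, for $t\ge0$,
$$
f_i+f_i'\ge q_i(t,tX_i)+(d^3\sqrt\rho-4)\|X-tX_i\|\ge t\,q_i(1,X_i).
$$

If $\tau_i=0$, then $X_i\in\mathcal C_i$, so $q_i(1,X_i)>0$. Setting $w_i$ to zero preserves feasibility and lowers the objective by at least $\frac12\|w_i\|^2$. Hence $w_i^\star=0$ and $\|\hat w_i\|\le\sqrt{2\gamma^5}<\gamma^2/28$. The component of $w^\star$ orthogonal to all blocks also vanishes, so $w^\star\in\mathcal W$.

If $\tau_j=1$, then $q_j(1,X_j)\le2\gamma-4\gamma$. The point $w_j=\frac\gamma2(1,X_j,V_jX_j)$ has objective at most $-\gamma^2/2$. So $\hat w$ has objective at most $-\gamma^2/4$. That objective is also at least $-7\|\hat w_j\|$, which gives $\|\hat w_j\|\ge\gamma^2/28$. ∎

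### C.3 Deferred Proof of Lemma C.2

**Choosing a block.** Let $\mathsf R$ consist of the coins, the shift and all the $B_i$. Define the extended transcript
$$\Xi_j=(\Pi,\ \text{coins},\ \text{shift},\ B_{i\ne j},\ U_{<j},\ V_{>j}).$$
Since the blocks are independent,
$$
I(U_j;\Xi_j\mid V_j,B_j)=I(U_j;\Pi\mid\mathsf R,U_{<j},V_{\ge j})\le I(U_j;\Pi\mid\mathsf R,U_{<j},V_1,\dots,V_J).
$$
By the chain rule these terms sum to at most $\mathsf C$. The same holds with $U,V$ exchanged and the order of the blocks reversed. Fix a block $j$ for which both informations are at most $\iota=2\mathsf C/J$, and drop the index $j$.

Condition on the part of $\Xi$ other than $\Pi$. The remaining data of client 1 are $U_{>j}$ and the tables, and those of client 2 are $V_{<j}$. These are independent of each other and of $(U,V,B)$. By the rectangle property of protocols, the law of $\Xi$ given $(U,V,B)$ has the form
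$$A_\xi(U,B)\,A'_\xi(V)\,d\nu_0(\xi).$$
Running the protocol defines this law for all $U,V$ and $\|B\|\le3$, including triples outside the support of $\mathcal D$.

**Bounding the densities.** Let $\bar A_\xi(B)$ and $\bar A'_\xi$ be the Haar averages of $A_\xi$ and $A'_\xi$. Let $\tilde A_\xi=\mathbb E_{\mathcal D}[A_\xi\mid V,B]$. The variable $\log(A_\Xi/\tilde A_\Xi)$ has mean $I(U;\Xi\mid V,B)\le\iota$, and its negative part has mean at most $1$. So it exceeds $100(\iota+1)$ with probability at most $0.01$.

Given $(V,B)$, the matrix $U$ is Haar distributed on a set of some measure $\varphi(V,B)$. Thus $\tilde A_\xi\le\bar A_\xi/\varphi$. The pair $(V,B)$ has density $\varphi/(D_n|\mathcal S|)\le\varphi/(\gamma v)$, supported on $\|B\|\le3$. Hence $\Pr[\varphi\le\gamma9^{-n\beta}/100]\le0.01$.

The same argument applies to $A'$. For some $\kappa_1=O(\iota+n\beta)$, with probability at least $0.96$,
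$$
A_\Xi\le e^{\kappa_1}\bar A_\Xi\qquad\text{and}\qquad A'_\Xi\le e^{\kappa_1}\bar A'_\Xi. \tag{5}
$$

**A short list of cells.** For each cell $Q$, let $r_Q$ be the conditional probability that $Q$ is marked in block $j$, given $(\Xi,U,V,B)$. By the rectangle property, $r_Q$ does not depend on $V$. Define the list $\mathcal Q=\{Q:r_Q\le0.9p_0\}$.

The marks are independent a priori, so $\mathbb E\sum_Q\mathrm{KL}(r_Q\|p_0)\le\mathsf C$. Each listed cell contributes at least $(p_0-r_Q)^2/(2p_0)\ge p_0/200$. Hence $\mathbb E|\mathcal Q|\le200d^4$ and $\Pr[|\mathcal Q|>d^5]\le200/d$.

Let $r$ be the value of $r_Q$ at the cell of $X=(U-V)^{-1}B$. Then $r=\Pr[\tau=1\mid\Xi,U,V,B]$. Since $\hat\tau$ is a function of $\Xi$, Lemma C.1 gives
$$\mathbb E[r\,\mathbf 1\{\hat\tau=0\}]\le0.35p_0,\qquad\Pr[\hat\tau=0]\ge0.64.$$
So the cell of $X$ is listed with probability at least $0.64-0.35/0.9>0.25$.

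**The cover.** Let $x_Q$ be the center of $Q$, so that $\|x_Q\|\le1+\rho$. Fix a $\rho$-net of the ball of radius $2$, of size $e^{O(n\beta\log d)}$. For $i=(\xi,Q,y)$ with $y$ in the net, set
$$
\begin{aligned}
a_i(U)&=\frac{A_\xi}{e^{\kappa_1}\bar A_\xi}\,\mathbf 1\big\{A_\xi\le e^{\kappa_1}\bar A_\xi,\ Q\in\mathcal Q,\ |\mathcal Q|\le d^5,\ \|Ux_Q-B-y\|\le2\rho\big\},\\
a'_i(V)&=\frac{A'_\xi}{e^{\kappa_1}\bar A'_\xi}\,\mathbf 1\big\{A'_\xi\le e^{\kappa_1}\bar A'_\xi,\ y\text{ is the first net point within }\rho\text{ of }Vx_Q\big\}.
\end{aligned}
$$
Let $\nu_B$ be $e^{2\kappa_1}\bar A_\xi\bar A'_\xi\,d\nu_0(\xi)$ times counting measure on $(Q,y)$. Since $\int\bar A_\xi\bar A'_\xi\,d\nu_0=1$, its mass is $e^{2\kappa_1+O(n\beta\log d)}$.

For each $\xi$, at most $d^5$ pairs $(Q,y)$ contribute to $K$, which gives property 1. A contributing pair satisfies $\|(U-V)x_Q-B\|\le3\rho$, which gives property 2. The cell of $X$ passes both distance tests, because $\|(U-V)(x_Q-X)\|\le\rho$. Together with (5), this gives
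$$\mathbb E_{\mathcal D}\min\{1,K\}\ge0.25-0.04-200/d\ge1/5. \qquad∎$$

### C.4 Deferred Proof of Lemma C.3

We first show that reweighting Haar measure cannot strongly correlate minors of different orders.

**Claim C.4.** *There is an absolute constant $C_0$ such that, for all $a:\mathrm U(n)\to[0,1]$, all $0\le s,t\le n$ and all $\kappa'\ge n$,*
$$
\Big\|\mathbb E\big[a(U)\,\Lambda^sU\otimes\overline{\Lambda^tU}\big]\Big\|\le e^{C_0(n\kappa')^{1/3}}\sqrt{\binom nt\Big/\binom ns}\ \mathbb Ea+e^{-\kappa'} .
$$

*Proof.* Pair $\Lambda^sU\otimes\overline{\Lambda^tU}$ with a tensor of unit norm. Since $\|\Lambda^tU\|^2=\binom nt$, the pairing has modulus at most $\binom nt^{1/2}\|G(U)\|$. Here
$$G(U)=\sum_{|S|=|T|=s}c_{ST}\det U_{ST},$$
and the $c_{ST}$ are vectors with $\sum\|c_{ST}\|^2=1$. The pairing is also always at most $2^n$ in modulus.

By Laplace expansion,
$$
G(U+E)=\sum_{j=0}^s\ \sum_{|S'|=|T'|=j}\det E_{S'T'}\;G_{S'T'}(U),
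$$
where
$$G_{S'T'}(U)=\sum_{S\supset S',\,T\supset T'}\pm c_{ST}\det U_{S\setminus S',\,T\setminus T'} .$$
Let $G_j^2=\sum_{|S'|=|T'|=j}\|G_{S'T'}\|^2$. By (F3),
$$
\mathbb EG_j^2=\frac{\binom sj^2}{\binom n{s-j}}=\frac{\binom sj\binom{n-s+j}j}{\binom ns}\le\frac{(n^j/j!)^2}{\binom ns}.
$$
Moreover, $\|\Lambda^jE\|^2$ is the $j$-th elementary symmetric function of the squared singular values of $E$. So it is at most $\|E\|^{2j}/j!$. By Cauchy–Schwarz,
$$
\mathbb E\sup_{\|E\|\le r}\|G(U+E)\|\le\binom ns^{-1/2}\sum_j\frac{(nr)^j}{(j!)^{3/2}}\le\binom ns^{-1/2}e^{\frac32(nr)^{2/3}} .
$$

On a set of measure at least $1/2$, the supremum is at most twice the right side. So $\|G\|$ obeys this doubled bound throughout the $r$-neighborhood of that set. Take $r$ to be a large constant times $\sqrt{\kappa'/n}$. By (F4), the complement of the neighborhood has measure at most $e^{-2\kappa'}$, and it contributes at most $2^ne^{-2\kappa'}\le e^{-\kappa'}$. ∎

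*Proof of Lemma C.3.* Put $\kappa'=\kappa+3n\beta$ and $h=\lfloor n/(4\beta)\rfloor\ge2$. Suppose, for a contradiction, that
$$C_0(n\kappa')^{1/3}\le\frac{h^2}{2n}. \tag{6}$$
The negation of (6) is the assertion $\kappa'\gtrsim n^2/\beta^6$.

Let $\lambda$ be the measure on pairs $(U,V)$ with Haar density $\frac1{D_nv}\int K\,dB$. Write
$$Z(z)=\det(I-zU^*V)=\sum_{s=0}^n\chi_sz^s,\qquad\chi_s=(-1)^s\operatorname{tr}\Lambda^s(U^*V),$$
and set $\chi_s=0$ for other $s$. We bound $\int|Z(1)|^2d\lambda$ from both sides.

**Lower bound.** By (4), Cauchy–Schwarz, property 3 and Lemma A.1(b),
$$
\int|Z(1)|^2d\lambda\ge\gamma\,\mathbb E_{\mathcal D}\big[K|Z(1)|^2\big]\ge\gamma\frac{(\mathbb E_{\mathcal D}\sqrt K)^2}{\mathbb E_{\mathcal D}|Z(1)|^{-2}}\ge\frac\gamma{25}\Big(\frac n{2\beta}\Big)^{2\beta-1}. \tag{7}
$$

**High-order differences of the coefficients are small.** In property 2, the pair $(X,E/\sqrt\rho)$ has squared norm at most $1+12\rho$. So $B$ lies in the image of the ball of radius $\sqrt{1+12\rho}$ under $((U-V)(U-V)^*+\rho I)^{1/2}$. This image has volume at most $2v\prod_i\omega_\rho(z_i)$, where $z_i$ are the eigenvalues of $U^*V$.

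By property 1, $\lambda$ therefore has density at most $2d^5\prod_i\omega_\rho(z_i)/D_n$. Lemma A.1 and (2), with $z$ replaced by $\bar z$, give
$$
\int d\lambda\le4d^5,\qquad\iint|1-z|^{2\beta}|Z(z)|^2\,dz\,d\lambda\le22nd^5 .
$$
On the circle $|1-z^h|\le h|1-z|$. Parseval's identity for $(1-z^h)^\beta Z(z)$ thus shows that, for every integer $u$,
$$
\Big\|\sum_{i=0}^\beta(-1)^i\binom\beta i\chi_{u-ih}\Big\|_{L^2(\lambda)}^2\le22nd^5h^{2\beta}. \tag{8}
$$

**Distant coefficients are almost orthogonal.** If $0\le t$ and $t+h\le s\le n/2$, then
$$
\binom ns\Big/\binom nt\ge\prod_{i=0}^{h-1}\frac{n/2+i+1}{n/2-i}\ge\prod_{i=0}^{h-1}e^{(2i+1)/n}=e^{h^2/n}.
$$
By symmetry the same bound holds if $n/2\le s$ and $s+h\le t\le n$. For such pairs, (6) shows that the right side of Claim C.4 is at most $\mathbb Ea+e^{-\kappa'}$.

For independent Haar matrices $U$ and $V$, the number $\mathbb E[a(U)a'(V)\chi_s\overline{\chi_t}]$ is, up to sign, the inner product of the tensors in Claim C.4 for $a$ and $a'$. So its modulus is at most $\mathbb Ea\,\mathbb Ea'+3e^{-\kappa'}$. Integrating over $\nu_B$ and over $\|B\|\le3$ gives
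$$
|\langle\chi_s,\chi_t\rangle_{L^2(\lambda)}|\le\int d\lambda+3e^{-\kappa'}e^\kappa9^{n\beta}\le7d^5. \tag{9}
$$

**Conclusion.** Fix $s$. Apply (8) with $u=s$ if $s\le n/2$, and with $u=s+\beta h$ otherwise. In both cases the sum contains $\pm\chi_s$, and its indices are $h$-separated and lie on one side of $n/2$. Expanding the square and using (9),
$$\|\chi_s\|^2_{L^2(\lambda)}\le22nd^5h^{2\beta}+4^\beta\cdot7d^5\le29nd^5h^{2\beta}.$$
Since $Z(1)=\sum_s\chi_s$, it follows that
$$\int|Z(1)|^2d\lambda\le116\,n^3d^5\Big(\frac n{4\beta}\Big)^{2\beta}.$$
Comparing with (7) gives $4^\beta\le2900\,d^{29}$. This contradicts $4^\beta\ge d^{30}$ for large $d$. ∎

## D Proof of Proposition 4

Let the clients hold non-empty families $\mathcal A_1,\mathcal A_2$ of $s$-subsets of $\{1,\dots,d\}$. Let $\psi$ be the indicator of the unit ball, and put
$$F_m(w)=\operatorname{dist}\big(w,\operatorname{conv}\{\mathbf 1_S/s:S\in\mathcal A_m\}\big).$$

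If the families intersect, the minimum is zero and is attained at an $s$-sparse point. An $s$-sparse $\varepsilon$-optimal $\hat w$ is then within $2\varepsilon$ of a point of each hull. That point has $\ell_1$-mass at most $2\varepsilon\sqrt d<1/s$ outside $\operatorname{supp}\hat w$. Every vertex with $S\ne\operatorname{supp}\hat w$ has mass at least $1/s$ there. Hence $\operatorname{supp}\hat w\in\mathcal A_1\cap\mathcal A_2$.

The clients can check this membership with two more bits, and the check always fails for disjoint families. The protocol therefore solves set disjointness on $\binom ds$ elements, which takes $\Omega(\binom ds)$ bits (Razborov, 1992). ∎

## References

- A. Anshu, A. Belovs, S. Ben-David, M. Göös, R. Jain, R. Kothari, T. Lee, M. Santha. Separations in communication complexity using cheat sheets and information complexity. FOCS, 2016.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
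- Y. Bao, M. Crawshaw, S. Luo, M. Liu. Fast composite optimization and statistical recovery in federated learning. ICML, 2022.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. SIAM J. Comput., 2013.
- M. Braverman, G. Kol, S. Moran, R. Saxena. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547, 2019.
- E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans. Inf. Theory, 2011.
- S. Dobzinski, N. Nisan, S. Oren. Economic efficiency requires interaction. STOC, 2014.
- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.
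- D. Grishchenko, F. Iutzeler, J. Malick, M.-R. Amini. Distributed learning with sparse communications by identification. SIAM J. Math. Data Sci., 2021.
- K. Huang, S. Pu, K. H. Johansson. Achieving linear speedup for composite federated learning. arXiv:2602.03357, 2026.
- D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. COLT, 2019.
- J. Keating, N. Snaith. Random matrix theory and $\zeta(1/2+it)$. Comm. Math. Phys., 2000.
- J. Lee, Q. Liu, Y. Sun, J. Taylor. Communication-efficient sparse regression. JMLR, 2017.
- C. Lemaréchal, A. Nemirovskii, Y. Nesterov. New variants of bundle methods. Math. Program., 1995.
- B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- E. Meckes, M. Meckes. Spectral measures of powers of random matrices. Electron. Commun. Probab., 2013.
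- A. Razborov. On the distributional complexity of disjointness. Theoret. Comput. Sci., 1992.
- J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.
- S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. SODA, 2020.
- J. Wang, M. Kolar, N. Srebro, T. Zhang. Efficient distributed learning with sparsity. ICML, 2017.
- H. Yuan, M. Zaheer, S. Reddi. Federated composite optimization. ICML, 2021. arXiv:2011.08474.
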